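\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\md}{md}

\title{Worst-Case Markov Degrees for Change Point and\\
Block Effect Models of Two-way Contingency Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ogawa and Takemura proved that moves of degree two connect the two-way
contingency tables with given margins and given sums over $N$ nested
rectangles. We show that without nestedness the degree needed in the worst
case is $2^{\Theta(N\log\log N)}$, even for change point models, in which all
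rectangles contain the upper-left cell. More precisely, for rectangles forming
$k$ nested chains the worst-case degree is $(\log k)^{\Theta(N)}$ whenever
$k_0\le k\le N$, where $k_0$ is an absolute constant. For $N$ blocks whose rows
and columns need not be consecutive, it is $2^{(1+o(1))N^2}$. All lower bounds
come from explicit indispensable moves.
\end{abstract}

\section{Introduction}

A conditional test of a log-linear model compares the observed contingency
table with the other tables having the same sufficient statistic. Diaconis and
Sturmfels \cite{DS} showed how to sample these tables by a random walk whose
steps form a Markov basis. The degree of the steps that such a basis must
contain is a basic measure of the complexity of the model.

For two-way tables with subtable effects, several models are known to have
Markov bases of low degree. Hara, Takemura and Yoshida \cite{HTY} and Ohsugi and
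Hibi \cite{OH} determined when degree two suffices for one subtable. Ogawa and
Takemura \cite{OT} treated any number of subtables. They obtained degree two for
nested rectangles and degree at most four for diagonal blocks, and they asked
for which families degree two suffices. Aoki and Hibi \cite{AH} obtained degree
two for one change point in a ladder-shaped table.

Less is known in the opposite direction. The zig-zag walks of Mascia, Rinaldo
and Romeo \cite{MRR}, stated in the language of polyominoes, show that degree two
can fail for change points that are not nested. A subtable with sum zero acts as
a set of structural zeros, so the loops of Aoki and Takemura \cite{AT} give
models with $N$ rectangles that need degree proportional to $N$. We know of no
better published lower bound. Hadamard's inequality and the general theory of
toric ideals give the upper bound $2^{O(N\log N)}$.

In this paper we determine how much is lost when the nestedness in \cite{OT} is
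relaxed. For $N$ rectangles forming $k$ chains, with $k\le N$ larger than an
absolute constant, the worst-case degree is $(\log k)^{\Theta(N)}$. In
particular, $N$ arbitrary change points can force a degree that is
superexponential in $N$, by exactly a factor of order $\log\log N$ in the
exponent. For blocks of tables with unordered categories we also find the
leading constant in the exponent.

The main step is the lower bound for rectangles. Multiplying one unknown by $q$
by repeated doubling takes about $\log q$ equations. We show that a commutator
of two rectangle-sum operators multiplies $q^q$ unknowns by $q$ simultaneously,
at the cost of a bounded number of change points for each. We then feed each
output into the next input.

Several ingredients come from earlier work. De Loera and Onn \cite{DO} produced
complicated moves by encoding linear systems in three-way tables. H\aa stad
\cite{Ha} and Alon and Vu \cite{AV} built unrestricted systems with small
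coefficients and superexponential solutions from a hidden recurrence. Our point
set is the digit-reversal set used in range searching by Chazelle \cite{Ch}. Our
upper bound uses the matrix factorization method of Matou\v sek, Nikolov and
Talwar \cite{MNT}. For $k=N$ their estimates already give determinants of size at
most $(\log N)^{O(N)}$, and we add weights to replace $\log N$ by $\log k$.

Section \ref{sec:prelim} fixes notation and collects tools for bounding degrees.
Section \ref{sec:change} treats rectangles and change points, and Section
\ref{sec:block} treats general blocks. Section \ref{sec:remarks} lists what
remains open.

\section{Markov degrees of subtable sum problems}
\label{sec:prelim}

In this section we define the Markov degree and give three standard tools for
estimating it.

\subsection{Preliminaries}

Logarithms are to base $2$, and $[a,b]$ denotes an interval of integers. Let
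$\cI=[1,R]\times[1,C]$ be the set of cells, with rows numbered from the top. For
a table $z$ and $S\subseteq\cI$ put $z(S)=\sum_{(i,j)\in S}z_{ij}$, and let
$\one_S$ be the indicator of $S$. A family $\cS=\{S_1,\dots,S_N\}$ of subsets of
$\cI$ defines the real vector space $\cL(\cS)$ of functions
\begin{equation}\label{eq:model}
 f(i,j)=\alpha_i+\beta_j+\sum_{n=1}^N\gamma_n\one_{S_n}(i,j).
\end{equation}
The associated model requires $(\log p_{ij})\in\cL(\cS)$.

A \emph{fiber} is the set of nonnegative integer tables with prescribed row sums,
column sums and sums over $S_1,\dots,S_N$. A \emph{move} is an integer table for
which all these sums vanish, that is, an integer table orthogonal to $\cL(\cS)$.
We write $z=z^+-z^-$ for its positive and negative parts. Its \emph{degree} is
$z^+(\cI)=z^-(\cI)$, which is at least $\max|z_{ij}|$. A \emph{Markov basis} is a
finite set of moves, closed under negation, whose steps connect every fiber. A
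nonzero move $z$ is \emph{indispensable} if $\{z^+,z^-\}$ is a fiber. Such a move
belongs to every Markov basis.

\begin{definition}
The Markov degree $\md(\cS)$ is the least $d\ge0$ such that the moves of degree
at most $d$ form a Markov basis.
\end{definition}

By \cite{DS}, this is the largest degree of a minimal generator of the toric
ideal of the model.

\subsection{Tools for bounding the degree}

Our lower bounds use restriction to a face of the model, as in the theory of
combinatorial pure subrings \cite{OHH}.

\begin{definition}
A nonzero move $z$ is isolated if there is a nonnegative $f\in\cL(\cS)$ such that
the moves supported on the zero set of $f$ are exactly the integer multiples of
$z$. We then say that $f$ isolates $z$.
\end{definition}

\begin{lemma}\label{lem:isolated}
An isolated move is indispensable.
\end{lemma}
\begin{proof}
Let $x$ be in the fiber of $z^+$. Then $\langle f,x\rangle=\langle f,z^+\rangle=0$,
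so $x$ is supported on the zero set of $f$. Hence
$x=z^+-\lambda z=(1-\lambda)z^++\lambda z^-$ for an integer $\lambda$. Since
$x\ge0$, we have $\lambda\in\{0,1\}$.
\end{proof}

Call two rows \emph{twins} if each $S_n$ meets them in the same set of columns.

\begin{lemma}\label{lem:twins}
If $\bar\cS$ arises from $\cS$ by merging two twin rows, then
$\md(\cS)\le\max\{2,\md(\bar\cS)\}$. The same holds for columns.
\end{lemma}
\begin{proof}
Let $\bar x$ denote the table obtained from $x$ by adding the two rows. Suppose
that $v$ is a move for $\bar\cS$ with $\bar x+v\ge0$. Choose an integer table $u$
with $0\le u\le x$ and $\bar u=v^-$. The merged row has the same sum in $v^+$ and
$v^-$, so there is an integer table $u'\ge0$ with $\bar u'=v^+$ and with the row
sums of $u$. Then $u'-u$ is a move for $\cS$ of the same degree as $v$, and it can
be added to $x$.

Let $x,x'$ lie in one fiber. By lifting a path from $\bar x$ to $\bar x'$, we may
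assume $\bar x=\bar x'$. The two tables now differ only in the twin rows, where
they are $2\times C$ tables with equal margins. These are connected by $2\times2$
swaps, which are moves because the rows are twins.
\end{proof}

Finally we use \cite[Theorem 4.7]{St}. For a homogeneous toric ideal given by a
$d\times n$ integer matrix of rank $d$, it bounds the degree of every primitive
binomial by $(d+1)(n-d)$ times the largest absolute value of a $d\times d$ minor.
The primitive binomials generate the ideal. Consequently, if the rows of an
integer matrix span $\cL(\cS)$ and all its minors have absolute value at most
$\Delta$, then
\begin{equation}\label{eq:st}
 \md(\cS)\le(R+C+N+1)\,RC\,\Delta .
\end{equation}

\section{Markov degrees for the change point models}
\label{sec:change}

In this section we study families of \emph{rectangles} $[a,a']\times[b,b']$. We
allow a rectangle to have a single row or column. The \emph{corner rectangle}
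with \emph{change point} $(a,b)$ is $Q(a,b)=[1,a]\times[1,b]$, and we call
$z(Q(a,b))$ a \emph{cumulative sum} of $z$. A \emph{chain} is a family totally
ordered by inclusion. Theorem 1 of \cite{OT} concerns one chain. Our first result
concerns several.

\begin{theorem}\label{th:main}
There are positive constants $c_1,c_2,k_0$ with the following properties.
\begin{enumerate}
\item[(i)] For all integers $N\ge k\ge k_0$ there is a family of at most $N$
corner rectangles, in a table with $O(N)$ rows and columns, which is a union of
at most $k$ chains and has an indispensable move of degree at least
$(\log k)^{c_1N}$.
\item[(ii)] If a family $\cS$ of $N\ge1$ rectangles, in a table of any size, is a
union of $k\ge1$ chains, then $\md(\cS)\le(c_2\log 2k)^{2N}$.
\end{enumerate}
\end{theorem}

Taking $k=N$ gives the following.

\begin{corollary}\label{cor:main}
The largest Markov degree of a family of at most $N$ rectangles is
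$2^{\Theta(N\log\log N)}$. The same holds for corner rectangles.
\end{corollary}

A table with zero margins is a unique combination of the adjacent $2\times2$
swaps, and the coefficients are its cumulative sums. Imposing a change point
therefore removes one adjacent swap from the lattice basis. Thus Corollary
\ref{cor:main} also gives the worst-case Markov degree of the weakened
independence models of Carlini and Rapallo \cite{CR} in which at most $N$ adjacent
minors are omitted.

We prove (i) by four lemmas. The first constructs a linear system with a large
solution, and the other three turn it into a change point model.

\subsection{A linear system with a large solution}

A \emph{planar system} has one unknown $s_p$ for each point $p$ of a finite set
$P\subset\Z^2$. Each of its equations has the form
$\pm s(T_1)\pm\dots\pm s(T_h)=0$, where the $T_i$ are rectangles and
$s(T)=\sum_{p\in P\cap T}s_p$. In particular, a single unknown is an allowed
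term. The \emph{size} of the system is $|P|$ plus the total number of terms.

\begin{lemma}\label{lem:system}
For every integer $q\ge2$ there is a planar system of size $O(q^q)$ whose integer
solutions are the integer multiples of one solution $s$, such that $s$ has an
entry $q^{q^q-1}$, the top row of $P$ contains just one point, and $s$ equals $1$
at that point.
\end{lemma}

\begin{proof}
Let $W$ be the set of words of length $q$ in the ordered alphabet
$1<2<\dots<q<*<\circ$. Then $|W|=(q+2)^q<8q^q$. Write $w[h\to a]$ for the word
$w$ with its $h$-th letter replaced by $a$. Define operators on $\Z^W$ by
\[
 (X_hg)(w)=\begin{cases}\sum_{a=1}^q g(w[h\to a])&\text{if }w_h=\circ,\\
 0&\text{otherwise,}\end{cases}
 \qquad
 (Y_hg)(w)=\begin{cases}g(w[h\to *])&\text{if }w_h\in[1,q],\\
 0&\text{otherwise,}\end{cases}
\]
and put $X=\sum_hX_h$ and $Y=\sum_hY_h$. For $h\ne h'$ the operators $X_h$ and
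$Y_{h'}$ act on different positions and commute. Moreover $Y_hX_h=0$, while
$(X_hY_hg)(w)$ equals $q\,g(w[h\to*])$ if $w_h=\circ$ and $0$ otherwise. Hence
\begin{equation}\label{eq:comm}
 (XYg)(w)-(YXg)(w)=q\sum_{h:\,w_h=\circ}g(w[h\to*]).
\end{equation}

Next we show that each of the relations $g'=Xg$ and $g'=Yg$ can be imposed with
size $O(|W|)$. Let $p(w)\in[1,|W|]^2$ have as coordinates the lexicographic ranks
of $w$ and of its reversal. The words that begin with $w_1\cdots w_{h-1}a$ for
some $a\in[1,q]$ fill an interval of first coordinates. The words that end with
$w_{h+1}\cdots w_q$ fill an interval of second coordinates. The product $T(w,h)$
of these intervals therefore satisfies
\[
 p(v)\in T(w,h)\iff v=w[h\to a]\text{ for some }a\in[1,q].
\]
Every array of unknowns will occupy its own translate of the square
$[1,|W|+1]^2$. These translates are disjoint, and we use local coordinates in
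each. For an array $g$ indexed by $W$, the unknown $g(w)$ is placed at $p(w)$.

For a given letter there are $q(q+2)^{q-1}\le|W|$ pairs $(w,h)$ such that $w_h$
is that letter. So the equations
\[
 g'(w)=\sum_{h:\,w_h=\circ}g(T(w,h)),\qquad w\in W,
\]
which express $g'=Xg$, have at most $2|W|$ terms in total.

For $Y$ we have
\[
 (Yg)(w)=\sum_{(v,h):\,v_h=*}g(v)\,\one_{T(v,h)}(p(w)).
\]
If $T=[a,a'-1]\times[b,b'-1]$ and $\le$ is the coordinatewise order, then
\[
 \one_T(p)=\one[(a,b)\le p]-\one[(a',b)\le p]-\one[(a,b')\le p]+\one[(a',b')\le p].
\]
Thus each pair $(v,h)$ with $v_h=*$ assigns $\pm g(v)$ to four points. Introduce
an auxiliary array $e$ with one unknown at each point that occurs, and require
this unknown to equal the sum of the terms assigned to the point. This takes at
most $4|W|$ unknowns and $8|W|$ terms. The equations $g'(w)=e(Q(p(w)))$, which
have two terms each, now express $g'=Yg$.

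Take arrays for $g,Xg,Yg,XYg,YXg$, together with two auxiliary arrays, and impose
the relations just described. This system has size $O(q^q)$, and it determines all
unknowns as integer linear functions of an arbitrary $g\in\Z^W$.

There are $n=q\cdot q^{q-1}=q^q$ words with exactly one $*$ and no $\circ$. List
them as $v_1,\dots,v_n$, and let $v_i^\circ$ be $v_i$ with $*$ changed to $\circ$.
Add the equations $g(w)=0$ for all other words $w$, and the equations
\[
 g(v_{i+1})=(XYg)(v_i^\circ)-(YXg)(v_i^\circ),\qquad 1\le i<n,
\]
each of which has three terms. By \eqref{eq:comm} the latter say that
$g(v_{i+1})=q\,g(v_i)$. So the integer solutions are the multiples of the one with
$g(v_i)=q^{i-1}$. Finally, add a point above all the others and require its unknown
to equal $g(v_1)$.
\end{proof}

\subsection{Realization of the system by change points}

We first realize a planar system by arbitrary rectangles.

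\begin{lemma}\label{lem:rect}
For every integer $q\ge2$ there is a family of $O(q^q)$ rectangles, in a table
with $O(q^q)$ rows and columns, with an isolated move that has an entry
$q^{q^q-1}$ and a cumulative sum equal to $1$.
\end{lemma}

\begin{proof}
Take the system of Lemma \ref{lem:system} and delete the rows and columns of
$\Z^2$ that miss $P$. This leaves a grid with $O(q^q)$ rows and columns. By
inclusion and exclusion, each term is a signed sum of at most four sums over
nonempty corner rectangles of this grid. So each equation $E$ becomes
\[
 \sum_{\tau\in E}\varepsilon_\tau\,s(Q(a_\tau,b_\tau))=0,
 \qquad\varepsilon_\tau=\pm1,
\]
with $O(q^q)$ terms $\tau$ in all.

For each equation $E$ insert two columns $E^+,E^-$ to the left of all old
columns. For each term $\tau\in E$ insert two adjacent rows after old row $a_\tau$
and before the next old row. Add to $P$ a point $p_\tau$ in the upper of these
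rows and a point $p'_\tau$ in the lower. If $\varepsilon_\tau=1$, put $p_\tau$ in
column $E^+$ and $p'_\tau$ in column $E^-$. If $\varepsilon_\tau=-1$, do the
opposite. Consider the following rectangles of the enlarged grid:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(a)] for each $\tau$, its two rows;
\item[(b)] for each $\tau$, the corner rectangle ending at the row of $p_\tau$ and
at old column $b_\tau$;
\item[(c)] for each $E$, the column $E^+$;
\item[(d)] in each row, the maximal runs of cells outside $P$.
\end{enumerate}
There are $O(q^q)$ of them. Let $s$ be an integer array supported on the enlarged
set $P$, so that its sums over (d) vanish. Its sums over (a) vanish exactly when
$s_{p'_\tau}=-s_{p_\tau}$ for all $\tau$. In that case the new points above
$p_\tau$ cancel in pairs, so the sums over (b) vanish exactly when $-s_{p_\tau}$
equals the old sum $s(Q(a_\tau,b_\tau))$ for all $\tau$. The sum over $E^+$ is then
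$\sum_{\tau\in E}\varepsilon_\tau s_{p_\tau}$, which vanishes exactly when $E$
holds. Thus the arrays for which all these sums vanish are the unique extensions
of the solutions of the planar system.

Append a last row and a last column, and leave the rectangles unchanged. Every
integer array on the grid extends uniquely to a table with zero margins. Let $f$
be the sum of the indicators of the rectangles (d). Its zero set consists of $P$,
the last row and the last column. Hence $f$ isolates the extension $z$ of the
solution in Lemma \ref{lem:system}. The first row still contains just one point
$(1,j)$ of $P$, and $z(Q(1,j))=1$.
\end{proof}

To control the number of chains, we repeat one such table along the diagonal. Call
a sequence of rectangles $[a,a']\times[b,b']$ a \emph{progression} if each of
$a,a',b,b'$ is nondecreasing along it.

\begin{lemma}\label{lem:repeat}
Suppose that a family of $m$ rectangles in an $R\times C$ table has an isolated
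move $z$ with $z(Q(a_0,b_0))=1$ and $z(Q(a_1,b_1))=G\ne0$. Then for every $r\ge1$
the block diagonal $rR\times rC$ table with blocks
\[
 z,\ (-G)z,\ \dots,\ (-G)^{r-1}z
\]
is an isolated move for a family of at most $r(m+2)$ rectangles that is a union of
at most $m+2$ progressions.
\end{lemma}

\begin{proof}
Since $z$ has zero margins and $G\neq0$, we have $a_1<R$ and $b_1<C$, and the sum
of $z$ over $[a_1+1,R]\times[b_1+1,C]$ is also $G$. Let $B_1,\dots,B_r$ be the
diagonal blocks. Take a copy of each given rectangle in each block, and the blocks
themselves. For $h<r$ take also the rectangle $U_h$ whose upper-left cell is the
cell $(a_1+1,b_1+1)$ of $B_h$ and whose lower-right cell is the cell $(a_0,b_0)$
of $B_{h+1}$. The diagonal translates of one rectangle form a progression, which
gives the stated counts.

Let $f$ isolate $z$, and write it in the form \eqref{eq:model}. Repeat its
coefficients in every block and add $K(1-\sum_h\one_{B_h})$. The result agrees
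with $f$ on each $B_h$, and for large $K$ it is positive elsewhere. The moves on
its zero set are the block diagonal tables with blocks $\lambda_hz$,
$\lambda_h\in\Z$, whose sums over the $U_h$ vanish. These sums are
$G\lambda_h+\lambda_{h+1}$.
\end{proof}

For example, the pattern
\[
 \begin{matrix}+1&0&-1&0\\0&+1&0&-1\\0&-1&+1&0\\-1&0&0&+1\end{matrix}
\]
of Type IV in \cite{OT} is isolated if its eight zero cells are taken as
rectangles. It has cumulative sums $1$ and $2$, so Lemma \ref{lem:repeat} already
gives degree $4(2^r-1)$ with at most $10r$ rectangles.

It remains to pass to corner rectangles. Making the four corners of a rectangle
into change points imposes four conditions instead of one. We compensate with
three new degrees of freedom.

\begin{lemma}\label{lem:corner}
Let $\cS$ be a family of $N$ rectangles in an $R\times C$ table that is a union of
$m$ progressions, and let $z$ be an isolated move. Then there is a family $\cS'$ of
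at most $16N$ corner rectangles in an $(R+4N+2)\times(C+2N+2)$ table that is a
union of at most $4m+4$ chains and has an isolated move containing $z$ as a
submatrix.
\end{lemma}

\begin{proof}
We may take the progressions to be disjoint. Number the rectangles
$S_n=[a_n+1,a'_n]\times[b_n+1,b'_n]$ so that $n$ increases along each progression.
By row gap $a$, where $0\le a\le R$, we mean the position after the first $a$ old
rows, and similarly for columns. For each $n$ insert a pair of adjacent rows in gap
$a_n$, a pair of adjacent rows in gap $a'_n$, and a pair of adjacent columns in gap
$b_n$. Pairs in the same gap are arranged in order of $n$. Then surround the table
with a frame consisting of a new first and last row and a new first and last
column. Let $R'\times C'$ be the resulting size.

In the new numbering, let $r_n$ and $r'_n$ be the upper rows of the two row pairs
of $S_n$. Let $c_n$ be the left column of its column pair, and let $c'_n$ be the old
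column $b'_n$. The change points of $\cS'$ are
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(a)] the four points of $\{r_n,r'_n\}\times\{c_n,c'_n\}$, for each $n$;
\item[(b)] the four points of $\{r-1,r+1\}\times\{1,C'-1\}$, for each row pair
$\{r,r+1\}$;
\item[(c)] the four points of $\{1,R'-1\}\times\{c-1,c+1\}$, for each column pair
$\{c,c+1\}$.
\end{enumerate}
There are at most $16N$ of them. All of $r_n,r'_n,c_n,c'_n$ are nondecreasing along
a progression, so (a) is covered by $4m$ chains. The points (b) and (c) lie in two
columns and two rows, which give four more chains.

\emph{The isolating function.} Each inserted pair meets the frame in two sets of two
adjacent cells, which we call its \emph{ends}. Their indicators lie in $\cL(\cS')$.
Indeed, for a row pair $\{r,r+1\}$ the left end is $Q(r+1,1)\setminus Q(r-1,1)$, and
the right end is obtained from the two rows by removing
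$Q(r+1,C'-1)\setminus Q(r-1,C'-1)$. Column pairs are symmetric. The ends are
pairwise disjoint; let $E$ be their union. By (a), the space $\cL(\cS')$ also
contains the indicator of $\hat S_n=[r_n+1,r'_n]\times[c_n+1,c'_n]$. This rectangle
misses the frame, and its old cells are those of $S_n$.

Let $f$ isolate $z$, write it in the form \eqref{eq:model}, and let $F$ be its zero
set. Set $\alpha_i=0$ on new rows and $\beta_j=0$ on new columns, including those of
the frame, and put
\[
 f'(i,j)=\alpha_i+\beta_j+\sum_n\gamma_n\one_{\hat S_n}(i,j)
 +K\bigl(\one[i\text{ new}]+\one[j\text{ new}]-2\cdot\one_E(i,j)\bigr).
\]
Then $f'\in\cL(\cS')$ agrees with $f$ on old cells and vanishes on $E$. For large $K$
it is positive on all other cells. Its zero set is therefore $F\cup E$.

\emph{The moves on $F\cup E$.} For an inserted pair $\pi$, let $w_\pi$ be the
$2\times2$ swap on the four cells of its ends, with $+1$ in the upper-left one. A
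move supported on $F\cup E$ has sum zero on each end and on each inserted row and
column. So it has the form
\begin{equation}\label{eq:wire}
 u+\sum_\pi t_\pi w_\pi,\qquad t_\pi\in\Z,
\end{equation}
where $u$ is an integer table supported on $F$ with zero margins.

Conversely, every table \eqref{eq:wire} has zero margins. For $a<R'$ and $b<C'$ we
have $w_\pi(Q(a,b))=\one[a=r]$ if $\pi$ is the row pair $\{r,r+1\}$, and
$w_\pi(Q(a,b))=\one[b=c]$ if $\pi$ is the column pair $\{c,c+1\}$. No point in (b)
or (c) lies in the upper row or the left column of a pair. The cumulative sums
$y(a,b)=u(Q(a,b))$ also vanish at these points, because $u$ has zero margins and
vanishes on the frame. Hence (b) and (c) impose no condition on \eqref{eq:wire}.

Let $t,t',t''$ be the coefficients of the three pairs of $S_n$. The points (a)
impose
\[
\begin{aligned}
 y(r_n,c_n)+t+t''&=0,&\qquad y(r_n,c'_n)+t&=0,\\
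 y(r'_n,c_n)+t'+t''&=0,&\qquad y(r'_n,c'_n)+t'&=0.
\end{aligned}
\]
These equations are solvable exactly when the alternating sum of the four values of
$y$, which is $u(\hat S_n)$, vanishes. The solution is then unique and integral.
So restriction to the old cells is an isomorphism from the lattice of moves for
$\cS'$ on $F\cup E$ to the lattice of moves for $\cS$ on $F$. The latter is $\Z z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} (i)]
Fix an integer $A$ such that, for every $q\ge2$, Lemma \ref{lem:rect} uses at most
$Aq^q-2$ rectangles and at most $Aq^q$ rows and columns. Each entry of a table is a
signed sum of at most four cumulative sums. So the move of that lemma has a
cumulative sum $G$ with
\[
 |G|\ge q^{q^q-1}/4\ge q^{q^q-3}\ge q^{q^q/4}.
\]
Let $q$ be the largest integer with $16Aq^q\le k$. If $k_0$ is large, then $q\ge2$,
and $k<16A(q+1)^{q+1}$ implies $\log k\le q^2$. Put
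$r=\lfloor N/(16Aq^q)\rfloor$. Since $N\ge k$, we have $r\ge N/(32Aq^q)$.

Apply Lemma \ref{lem:repeat} and then Lemma \ref{lem:corner}. We obtain at most
$16rAq^q\le N$ corner rectangles, forming at most $4Aq^q+4\le k$ chains, in a table
with $O(N)$ rows and columns. They have an isolated move with an entry of absolute
value
\[
 |G|^{r-1}q^{q^q-1}\ge q^{rq^q/4}\ge q^{N/(128A)}\ge(\log k)^{N/(256A)}.
\]
This move is indispensable by Lemma \ref{lem:isolated}.
\end{proof}

The definition in \cite{OT} asks that a rectangle have at least two rows and two
columns. To meet it, prepend one more row and column, extend all corner rectangles
into them, and add large multiples of their indicators to the isolating function.

\subsection{The upper bound}

In this subsection we bound minors by a weighted form of the range tree
decomposition \cite{Be}.

\begin{proof}[Proof of Theorem \ref{th:main} (ii)]
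The rectangles divide the rows into at most $2N+1$ intervals of twins, and likewise
the columns. Merging these preserves rectangles and inclusions, so by Lemma
\ref{lem:twins} we may assume $R,C\le2N+1$. Take the chains to be disjoint. Let
$S_n^-$ be the predecessor of $S_n$ in its chain, or the empty set if there is none,
and put $T_n=S_n\setminus S_n^-$. The indicators of the rows, the columns and the
sets $T_n$ are the rows of a matrix whose row space is $\cL(\cS)$. Let $M$ be a
$d\times d$ submatrix, with columns indexed by $J\subseteq\cI$. Then
$d\le5N+2\le7N$.

Call a row or column \emph{fresh} for $n$ if it meets $S_n$ but not $S_n^-$. The set
$T_n$ is a disjoint union of at most two rectangles all of whose rows are fresh and
at most two rectangles all of whose columns are fresh. Let $m_n$ be $1$ plus the
number of cells of $J$ in fresh rows plus the number of cells of $J$ in fresh
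columns. A row or column is fresh at most once in each chain, so
\begin{equation}\label{eq:fresh}
 \sum_nm_n\le N+2kd\le15kN.
\end{equation}

In an ordered list, a \emph{dyadic interval of level $s$} consists of the positions
$j2^s+1,\dots,(j+1)2^s$ for some $j\ge0$. An interval of at most $m$ positions is a
disjoint union of dyadic intervals of level at most $\log m$, with at most two of
each level. Sort $J$ by row index, breaking ties arbitrarily. Sort each of its dyadic
intervals of level $s$ by column index, and call the dyadic intervals of level $t$ in
these lists \emph{canonical sets of type $(s,t)$}. Form a second collection of
canonical sets with rows and columns exchanged. Each cell of $J$ lies in at most two
canonical sets of each type, one from each collection.

Consider one of the rectangles in $T_n$ whose rows are fresh. The cells of $J$ in its
rows form an interval of length at most $m_n$ in the row order. In each dyadic part
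of this interval, the cells of the rectangle form an interval in the column order.
This gives at most four canonical sets of each type. Rectangles with fresh columns
are symmetric. Hence $T_n\cap J$ is a disjoint union of canonical sets, at most $16$
of each type $(s,t)$, all with $s,t\le\log m_n$.

Put $L=\log2k\ge1$. Let $V$ be the matrix with columns indexed by $J$ whose rows are
the indicators of the table rows and columns divided by $L$, and the indicators of
the canonical sets of type $(s,t)$ divided by $(s+L)(t+L)$. Since
$\sum_{s\ge0}(s+L)^{-2}\le2/L$, each column of $V$ has squared norm at most
$2/L^2+2(2/L)^2=10/L^2$. The decompositions above give a factorization $M=UV$. A row
of $U$ belonging to a margin has norm $L$. The row belonging to $T_n$ has norm at
most
\[
 4\sum_{0\le s\le\log m_n}(s+L)^2\le4(L+\log m_n)^3 .
\]

The Cauchy--Binet formula and the Cauchy--Schwarz inequality give
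$(\det M)^2\le\det(UU^\top)\det(V^\top V)$. Hadamard's inequality then gives
\[
 |\det M|\le10^{d/2}\prod_{n=1}^N\frac{4(L+\log m_n)^3}{L}.
\]
Here we have included the factors for the sets $T_n$ that do not occur in $M$, which
is allowed because they are at least $1$. By the inequality of arithmetic and
geometric means, concavity of the logarithm and \eqref{eq:fresh},
\[
 \prod_{n=1}^N(L+\log m_n)\le(L+\log15k)^N\le(5L)^N .
\]
So $|\det M|\le10^{7N/2}(500L^2)^N$, and \eqref{eq:st} completes the proof.
\end{proof}

\section{Markov degrees for general block effect models}
\label{sec:block}

In this section we consider \emph{blocks} $I\times J$, where $I$ and $J$ are
arbitrary sets of rows and columns. These are the natural subtables when the
categories are unordered. A chain of blocks becomes a chain of rectangles after a
permutation of rows and columns, so the distinction plays no role for one chain. For
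general families it changes the growth rate.

\begin{theorem}\label{th:block}
Let $D(N)$ be the largest Markov degree of a family of at most $N$ blocks, over
tables of all sizes. Then
\[
 N^2-O(N\log^2N)\le\log D(N)\le N^2+O(N).
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} By Lemma \ref{lem:twins} we may assume $R,C\le2^N$. Take the
matrix of indicators of the rows, the columns and the blocks. Expand a minor of order
$d\le2^{N+2}$ along its block rows, of which there are at most $N$. This gives at
most $d^N$ terms. Each term is $0$ or $\pm1$, since the incidence matrix of a
bipartite graph is totally unimodular. Now \eqref{eq:st} gives
$\log D(N)\le N^2+O(N)$.

\emph{The table for the lower bound.} Let $m\ge2$ and $H=2^m$. Index the coordinates
of the cube $\{0,1\}^m$ by $0,\dots,m-1$ modulo $m$. Let $g_1,\dots,g_H$ be the
directions of the steps of a Hamiltonian cycle of the cube starting at the origin.
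For each direction $t$, let $\Gamma_t$ be the walk from the origin with directions
\begin{equation}\label{eq:walk}
 (t,g_1,t,g_2,\dots,t,g_H),\quad(g_1,0,g_2,0,\dots,g_H,0),\quad(0,t+1,0,t+1).
\end{equation}
Each of the three parts is a closed walk. The first part visits, for each vertex of
the Hamiltonian cycle, that vertex and its neighbor in direction $t$. It therefore
visits every vertex twice, and so does the second part. The third visits each vertex
at most twice. Here the start and end of a closed walk count as one visit. Thus the
$m$ walks together visit each vertex at most $6m$ times.

The rows of our table are the visits at even times and the columns are the visits at
odd times. Let $\phi(i)$ and $\phi(j)$ be the vertices visited. Each step of a walk
joins a row and a column and so determines a cell. Let $F$ be the set of these cells.
As a bipartite graph, $F$ consists of $m$ disjoint cycles. Hence the integer tables on
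$F$ with zero margins are the tables $\sum_t\lambda_tz_t$ with $\lambda_t\in\Z$, where
$z_t$ is $+1$ on the odd steps and $-1$ on the even steps of $\Gamma_t$.

\emph{The blocks.} For each direction $n$ take the block
$S_n=\{i:\phi(i)_n=1\}\times\{j:\phi(j)_n=1\}$. Then $\cL(\cS)$ contains
\[
 \delta_n(i,j)=|\phi(i)_n-\phi(j)_n|=\phi(i)_n+\phi(j)_n-2\cdot\one_{S_n}(i,j).
\]
The vertices $\phi(i)$ and $\phi(j)$ have opposite parity, so $\sum_n\delta_n\ge1$.
Call a cell \emph{near} if equality holds. All cells of $F$ are near, and each row or
column contains at most $6m^2$ near cells.

We exclude the near cells outside $F$ with a simple superimposed code (compare
\cite{KS}). Color the rows greedily with at most $36m^4$ colors so that two rows with
near cells in a common column get different colors. Write the colors as binary strings
of length $\ell=\lceil\log(36m^4)\rceil$. For $u,v\in[1,\ell]$ and
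$\xi,\eta\in\{0,1\}$, let $I$ be the set of rows whose color has bit $u$ equal to $\xi$
and bit $v$ equal to $\eta$. Let $J$ be the set of columns having no cell of $F$ in a
row of $I$. Add these at most $4\ell^2$ auxiliary blocks $I\times J$ to $\cS$. They all
miss $F$.

Let $(i,j)\notin F$ be near, and let $(i',j),(i'',j)$ be the two cells of $F$ in column
$j$. The color of $i$ differs from that of $i'$ in some bit $u$ and from that of $i''$
in some bit $v$. Taking $\xi,\eta$ to be these bits of the color of $i$, we see that
$(i,j)$ lies in an auxiliary block. Therefore
\[
 f=\sum_n\delta_n-1+\sum_{I\times J\text{ auxiliary}}\one_{I\times J}
\]
is a nonnegative element of $\cL(\cS)$ with zero set $F$.

\emph{The moves on $F$.} The table $\sum_t\lambda_tz_t$ is a move exactly when it is
orthogonal to every $\delta_n$. The number $\langle\delta_n,z_t\rangle$ counts the
occurrences of $n$ at odd positions of \eqref{eq:walk} minus those at even positions.
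The contributions of $g_1,\dots,g_H$ cancel between the first two parts. Writing $e_n$
for the unit vectors, we get
\[
 \bigl(\langle\delta_n,z_t\rangle\bigr)_n=H(e_t-e_0)-2(e_{t+1}-e_0).
\]
The conditions for $n=1,\dots,m-1$ are therefore $H\lambda_n=2\lambda_{n-1}$. They
imply the condition for $n=0$, since each of these vectors has coordinate sum zero. So
$f$ isolates the move with $\lambda_t=(H/2)^{m-1-t}$, which has an entry
$2^{(m-1)^2}$.

We have used at most $m+4\ell^2$ blocks. For large $N$ take
$m=N-4\lceil\log(36N^4)\rceil^2$. Lemma \ref{lem:isolated} then gives
$\log D(N)\ge(m-1)^2=N^2-O(N\log^2N)$.
\end{proof}

\section{Concluding remarks}
\label{sec:remarks}

We have shown that the degree bounds of \cite{OT} cannot be extended to arbitrary
change points even if a bound exponential in $N$ is allowed, and we have found the
growth rate that takes their place. These are worst-case results. The fibers we
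construct consist of sparse tables, and for a particular data set moves of much lower
degree may suffice.

Two questions are left open here. The first is the constant in the exponent of
Corollary \ref{cor:main}: our bounds are $(\log N)^{c_1N}$, with a small $c_1$, and
$(\log N)^{(2+o(1))N}$. The second concerns few chains. Our constant $k_0$ is large,
and for $2\le k<k_0$ Theorem \ref{th:main} gives only the upper bound $2^{O(N)}$. It
would be interesting to know the least number of chains for which exponential growth
occurs.

\end{document}
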